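# Alternating Minimization from Any Start: A Sharp Threshold for Rank-one Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a matrix $W\in\mathbb R^{d_1\times d_2}$ of rank at most $k$ is observed through bilinear measurements $x^TWy$, and let $d=\max(d_1,d_2)$. Jain and Dhillon proved that alternating minimization, with a spectral start and a fresh batch at each step, converges linearly to $W$. For Gaussian features their batches have size $\widetilde O(k^4\beta^2d)$, where $\beta$ is the condition number of $W$.

We show that the same iteration converges linearly from *every* starting point, for *every* spectrum, once the batch size exceeds $(2k+O(\sqrt k))d$. The leading constant is sharp. For square matrices with $1\ll k\ll d$, batches of size $(2-\alpha)kd$ almost surely fail, for any fixed small $\alpha>0$. In this regime the threshold is therefore asymptotic to the number of degrees of freedom of $W$. Convergence follows from a general theorem whose three hypotheses involve neither the starting point nor $\beta$. We also treat noisy measurements, inductive matrix completion with Gaussian features of unknown covariance, and exact recovery from a finite sample.

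## 1 Introduction

In a recommendation system with side information, a user with features $x$ gives a movie with features $y$ the rating $x^TWy$, where $W$ has low rank. Measurements of the same form are attractive in matrix sensing because they are cheap to store and apply. A common way to estimate $W$ is to write it as $UV^T$ and solve least squares problems for $V$ and $U$ in turn.

Jain and Dhillon [1, Theorem 1] proved that this method converges linearly if the measurements satisfy an initialization property and two concentration properties, each to accuracy $1/(100k^{3/2}\beta)$. Their argument is local. The spectral start must already locate the weakest singular direction of $W$, and all later perturbations must be small compared with that direction. This is the source of the powers of $k$ and $\beta$ in their sample size.

We give a global analysis instead. It uses a potential built from the volumes of the projections of the current subspace onto the leading singular subspaces of $W$. In one step the expected potential falls by the energy of the residual and rises by little more than the energy of the least squares error. The method therefore converges when the second is smaller than the first. This has three consequences.

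**(a) Matrix sensing with Gaussian measurements.** Batches of size $m>(2k+C_0\sqrt k)d$ suffice from any start, with $C_0$ an absolute constant. The factor $2$ cannot be lowered. With $m=O(kd)$, relative error $\epsilon$ is reached in $O(\log(1/\epsilon)+\log d\,\log(\beta d))$ steps. It is also reached in $O(\log d\,\log(\epsilon^{-1}\log d))$ steps whatever the value of $\beta$, even when $k$ overestimates the rank.

**(b) Inductive matrix completion.** For Gaussian user and movie features with arbitrary unknown covariances, $\widetilde O(kd)$ ratings suffice. No condition number enters the bound.

**(c) Exact recovery.** Fresh batches are needed only in an initial phase. A total of $O(kd\log d\,\log(\beta d))$ measurements gives convergence to $W$ itself.

Our hypotheses include a rotational symmetry, which Gaussian features have. We make no claim about the fixed incoherent features or the multi-label model also studied in [1].

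**Related Work.** Zhong, Jain and Dhillon [2] developed the Gaussian case of [1], and Deng, Li and Song [3] lowered the power of $k$ to two. Both use a spectral start. The closest global result is due to Chandrasekher, Lou and Pananjady [4], who give sharp predictions for the same iteration from a random start when $k=1$. Lee and Stöger [5] treat $k=1$ with dense Gaussian measurements. The dependence on $\beta$ has been removed or made logarithmic in other measurement models by changing the algorithm to work in stages [6, 7].

Other algorithms recover $W$ from $O(kd)$ rank-one measurements in total, including nuclear norm minimization [8] and a form of iterative hard thresholding [9]. Our total is larger than theirs by logarithmic factors; our contribution concerns alternating minimization. For dense measurements, spectrally initialized gradient methods need $O(kd\beta^2)$ samples [10, 11]. Gradient methods for inductive completion are analyzed in [12, 13]. We know of no earlier result for unmodified alternating minimization with rank-one measurements at general rank that is global, or free of $\beta$, or identifies the threshold.

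Several ideas below come from earlier work. Viewing the method as a perturbed power iteration goes back to [6]; see also [14]. The determinant of the full overlap between two subspaces measures progress in [15, 16], and our potential is a weighted sum of logarithms of nested determinants of this kind. Nie [17] uses growth of expected log-determinants under a different random perturbation. The leave-one-out identities in Section 3 are standard, and such methods are used for $k=1$ in [4]. The smoothing in Lemma 12 is in the spirit of [18].

**Paper Organization.** Section 2 gives the algorithm and the general theorem. Sections 3, 4 and 5 prove (a), (b) and (c). The appendices contain the supporting lemmas.

## 2 Global Convergence with Rank-one Measurements

Let $1\le k\le\min(d_1,d_2)$ and $W=U_*\Sigma V_*^T$, where $U_*,V_*$ have $k$ orthonormal columns and $\Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_k)$. We order $\sigma_1\ge\dots\ge\sigma_k\ge\sigma_{k+1}:=0$ and put $\beta=\sigma_1/\sigma_k$. We write $\|\cdot\|$ for the Euclidean or spectral norm. The letters $C,c$ denote positive constants, absolute unless stated otherwise.

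> **Algorithm 1** (the iteration of [1], with an arbitrary start)
>
> **Input:** any $U\in\mathbb R^{d_1\times k}$ with orthonormal columns.
>
> For $t=1,2,\dots$, take a new independent batch $(x_i,y_i,b_i)_{i\le m}$.
> - If $t$ is odd, set $\widehat V=\arg\min_{V}\sum_i(b_i-x_i^TUV^Ty_i)^2$, $W_t=U\widehat V^T$ and $V=QR(\widehat V)$.
> - If $t$ is even, set $\widehat U=\arg\min_{U}\sum_i(b_i-x_i^TUV^Ty_i)^2$, $W_t=\widehat UV^T$ and $U=QR(\widehat U)$.

Here $QR$ returns $k$ orthonormal columns whose span contains the columns of its argument. The two kinds of step are exchanged by transposing $W$, so we describe only the odd one. Define the residual and the least squares error by
$$r(U)=\|(I-UU^T)W\|_F^2,\qquad F=\widehat V-W^TU .$$
Likewise $r(V)=\|W(I-VV^T)\|_F^2$. The rows of $U\widehat V^T$ lie in the span of $V$, so
$$r(V)\le\|U\widehat V^T-W\|_F^2=r(U)+\|F\|_F^2. \tag{1}$$
In the theorem below, $\varsigma$ stands for the level of measurement noise.

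**Theorem 1.** *Let $\rho>0$, $K\ge1$ and $\varsigma\ge0$. For a fixed $U$, put $v=r(U)+\varsigma^2$ and $\omega^2=\rho v/(kd)$. Assume the following for every $U$, and the analogous statements for the even step.*

1. ***Symmetry:*** *$FO$ has the same law as $F$ for every orthogonal $O\in\mathbb R^{k\times k}$.*
2. ***Energy:*** *$\mathbb E\|F\|_F^2\le\rho v$, and $\mathbb E\|F^Ta\|^4\le(Kk\omega^2)^2$ for every unit vector $a$.*
3. ***Non-degeneracy:*** *if $v>0$ then, conditionally on some $\sigma$-field, $V_*^TF$ is Gaussian with covariance at least $\nu^2I_{k^2}$. Here $\nu>0$ is measurable for that $\sigma$-field and $\mathbb E(\omega/\nu)^{1/4}\le K$.*

*There are absolute constants $C_1,C_2$ such that the following holds. Suppose*
$$\rho\left(1+C_1K^{24}\log^3(2k)/k\right)\le1-\eta$$
*for some $\eta>0$, and let $L=C_2\log(2dK)$. Then, from every starting point:*

*(i) If $\varsigma=0$, then for all $t\ge1$,*
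$$\mathbb E\|W_{t+1}-W\|_F^2\le2L\|W\|_F^2\,(1+\eta/L)^{-(t-1)}.$$
*In particular $W_t\to W$ almost surely.*

*(ii) If $\varsigma=0$, $\sigma_k>0$ and $\epsilon,p\in(0,1/2)$, then $\|W_T-W\|_F\le\epsilon\|W\|_F$ with probability at least $1-p$ for each*
$$T\ge C\eta^{-1}\big(\log(1/\epsilon)+L\log(k\beta L/p)\big).$$

*(iii) For every $\varsigma\ge 0$ and $T\ge1$,*
$$\frac1T\sum_{t=1}^{T}\mathbb E\|W_{t+1}-W\|_F^2\le\frac{2(1-\eta)}{\eta}\varsigma^2+\frac{2L(\|W\|_F^2+\varsigma^2)}{\eta T}.$$

We first introduce the potential. For a matrix $Z$, let $Z_j$ denote its first $j$ rows and let $\mathrm{vol}(Z)=\det(ZZ^T)^{1/2}$. With $A=U_*^TU$ and $c_j=\sigma_j^2-\sigma_{j+1}^2$, set
$$\Psi(U)=\sum_{j=1}^kc_j\log\frac1{\mathrm{vol}(A_j)^2}\in[0,\infty].$$
Terms with $c_j=0$ are always omitted. Define $\Psi(V)$ in the same way from $V_*^TV$.

**Lemma 2.** *We have $r(U)\le\Psi(U)$, and $\Psi(U)=0$ if $r(U)=0$. If $A$ is invertible, then $\Psi(U)\le r(U)(1+2\log\|A^{-1}\|)$.*

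*Proof.* Summation by parts gives $r(U)=\sum_jc_j\mathrm{Tr}(I-A_jA_j^T)$. Each eigenvalue $x$ of $A_jA_j^T$ lies in $[\sigma_{\min}(A)^2,1]$. Now use $1-x\le\log(1/x)\le(1-x)(1+\log(1/x))$. ∎

The next lemma says that rotation-invariant noise, of any size, does not shrink the volume of a strictly rectangular matrix on average.

**Lemma 3.** *Let $M,G\in\mathbb R^{j\times k}$ be fixed, with $\mathrm{vol}(M)>0$, and let $O$ be a Haar orthogonal matrix.*

*(a) If $j\le k-1$, then $\mathbb E\log\mathrm{vol}(M+GO)\ge\log\mathrm{vol}(M)$.*

*(b) If $j\le k-2$, then $\mathbb E\,\mathrm{vol}(M+GO)^{-1/2}\le\mathrm{vol}(M)^{-1/2}$.*

*Proof.* Take independent Haar matrices $P,Q$ with columns $p_i,q_i$. Then $O=QP^T$ is Haar and independent of $P$. For $0\le l\le j$ define
$$D_l=\det[Mp_1+Gq_1,\dots,Mp_l+Gq_l,\ Mp_{l+1},\dots,Mp_j].$$

Let $\zeta$ have the law of the absolute determinant of a $j\times j$ corner of $P$. By rotation invariance, $|D_0|$ has the law of $\zeta\,\mathrm{vol}(M)$. Also $|D_j|$ has the law of $\zeta\,\mathrm{vol}(M+GO)$, with independent factors. The absolute determinant of a square Gaussian matrix is a product of independent chi variables. By the polar decomposition of a $k\times j$ Gaussian matrix, it is also $\zeta$ times an independent positive factor. Hence $\mathbb E\zeta^{-1/2}$ and $\mathbb E\log\zeta$ are finite, and it suffices to compare $D_l$ with $D_{l-1}$.

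Condition on $Q$ and on the $p_i$ with $i\le j$, $i\ne l$. Then $p_l$ is uniform on the unit sphere of a space of dimension $k-j+1$. By linearity in column $l$,
$$D_{l-1}=au,\qquad D_l=au+x,$$
where $a,x$ are fixed and $u$ is one coordinate of a uniform point on that sphere.

If $k-j+1\ge2$, write $au=a'\cos\theta$ with $\theta$ uniform and independent of $a'$. For $z=e^{i\theta}$ we have $|a'\cos\theta+x|=|\tfrac{a'}2z^2+xz+\tfrac{a'}2|$. By Jensen's formula, the mean of its logarithm is at least $\log|a'/2|$, with equality when $x=0$. Thus $\mathbb E\log|D_l|\ge\mathbb E\log|D_{l-1}|$, which proves (a).

If $k-j+1\ge3$, the density of $u$ is proportional to $(1-u^2)^{(k-j-2)/2}$, which is even and nonincreasing in $|u|$. Hence $\mathbb P(|au+x|\le t)\le\mathbb P(|au|\le t)$ for every $t$, which proves (b). ∎

*Proof of Theorem 1.* We show that one step satisfies
$$\mathbb E\Psi(V)\le\Psi(U)-r(U)+(1-\eta)v,\qquad \mathbb E\Psi(V)\le Lv. \tag{2}$$
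If $v=0$, then $F=0$ and $\Psi(V)=0$ by (1). So let $v>0$. Put $M=\Sigma A$ and $N=V_*^TF$. The matrix $V_*^T\widehat V=M+N$ is almost surely invertible by Property 3.

For the first inequality we may assume $\Psi(U)<\infty$. Write $\widehat V=VR$, and let $\lambda_1\ge\dots\ge\lambda_k>0$ be the eigenvalues of $\widehat V^T\widehat V$. Since $(M+N)_j=(V_*^TV)_jR$,
$$\mathrm{vol}((M+N)_j)^2\le\lambda_1\cdots\lambda_j\,\mathrm{vol}((V_*^TV)_j)^2 .$$
Also $\mathrm{vol}(M_j)=\sigma_1\cdots\sigma_j\mathrm{vol}(A_j)$. Define $\Delta_j=\log\big(\mathrm{vol}((M+N)_j)^2/\mathrm{vol}(M_j)^2\big)$. Taking logarithms and summing with weights $c_j$ gives
$$\Psi(V)-\Psi(U)\le\sum_{i:\sigma_i>0}\sigma_i^2\log\frac{\lambda_i}{\sigma_i^2}-\sum_jc_j\Delta_j\le\|\widehat V\|_F^2-\|W\|_F^2-J-\sum_jc_j\Delta_j, \tag{3}$$
where
$$J=\sum_{i:\sigma_i>0}\sigma_i^2\,\psi(\lambda_i/\sigma_i^2),\qquad\psi(x)=x-1-\log x\ge0.$$

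By Property 1, $\mathbb EF=0$. Therefore
$$\mathbb E\|\widehat V\|_F^2-\|W\|_F^2=-r(U)+\mathbb E\|F\|_F^2\le-r(U)+\rho v.$$
Property 1 also lets us replace $N$ by $NO$ with $O$ Haar and independent of $N$. Lemma 3(a) then gives $\mathbb E\Delta_j\ge0$ for $j<k$. Only the square determinant, $j=k$, can lose on average. The following lemma, proved in Appendix B, shows that $J$ pays for almost all of this loss. Together with (3), it proves (2).

**Lemma 4.** *Assume Properties 1–3, $\rho\le1$ and $v>0$. Then $\mathbb E\Psi(V)\le Lv$. If $M$ is invertible, then also*
$$-\sigma_k^2\,\mathbb E\Delta_k-\mathbb EJ\le C_1K^{24}\log^3(2k)\,\rho v/k .$$

Let $\Psi_t$ and $r_t$ be the potential and residual after step $t$, and let $\mathbb E_t$ denote conditional expectation at that time. By (1),
$$\mathbb E_t\|W_{t+1}-W\|_F^2\le(2-\eta)r_t+(1-\eta)\varsigma^2. \tag{4}$$

(i) Combining the two inequalities in (2) gives $\mathbb E_t\Psi_{t+1}\le\Psi_t-\eta r_t\le\Psi_t-(\eta/L)\mathbb E_t\Psi_{t+1}$. Also $\mathbb E\Psi_1\le L\|W\|_F^2$, even if $\Psi_0=\infty$. Hence
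$$\mathbb Er_t\le\mathbb E\Psi_t\le L\|W\|_F^2(1+\eta/L)^{-(t-1)}, \tag{5}$$
and (4) gives the bound. The bounds are summable in $t$, which gives almost sure convergence.

(ii) By (5), $\mathbb E\Psi_{t_0}\le p\sigma_k^2/4$ for some $t_0=O(\eta^{-1}L\log(k\beta L/p))$. Let $\mathcal E_t$ be the event that $\Psi_{t_0},\dots,\Psi_t\le\sigma_k^2/2$. Since $\Psi_t$ is a nonnegative supermartingale, $\mathbb P(\mathcal E_t)\ge1-p/2$. We always have
$$\sigma_{\min}(A)^2\ge1-r(U)/\sigma_k^2, \tag{6}$$
so Lemma 2 gives $\Psi_t\le2r_t$ on $\mathcal E_t$. Then (2) yields $\mathbb E[\Psi_t1_{\mathcal E_t}]\le(1-\eta/2)^{t-t_0}p\sigma_k^2/4$. Conclude by (4) and Markov's inequality.

(iii) Summing (2) gives $\eta\sum_{t=1}^T\mathbb Er_t\le(1-\eta)\varsigma^2T+L(\|W\|_F^2+\varsigma^2)$. Insert this in (4). ∎

## 3 Matrix Sensing with Rank-one Gaussian Measurements

In this section $b_i=x_i^TWy_i+\varsigma\gamma_i$, where $x_i\sim\mathcal N(0,I_{d_1})$, $y_i\sim\mathcal N(0,I_{d_2})$ and $\gamma_i\sim\mathcal N(0,1)$ are independent.

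**Theorem 5.** *There is an absolute constant $C_0$ such that, if $m>(2k+C_0\sqrt k)d$, all conclusions of Theorem 1 hold with*
$$\eta=\frac{m-(2k+C_0\sqrt k)d}{m-kd},\qquad L=O(\log2d).$$

With noise, the long-run mean squared error is thus at most $2(k+C_0\sqrt k)d\,\varsigma^2/(m-(2k+C_0\sqrt k)d)$.

If $m<kd$, one of the two least squares problems is underdetermined. The next theorem shows that the factor $2$ is needed as well.

**Theorem 6.** *For each $\alpha\in(0,1/2)$ there is $c_\alpha>0$ with the following property. Let $\varsigma=0$, $d_1=d_2=d$, $1/c_\alpha\le k\le c_\alpha d$ and*
$$(1+\alpha)kd\le m\le(2-\alpha)kd.$$
*For every $W$ of rank $k$ and every start with $r(U)>0$, almost surely $\|W_t-W\|_F^2>c_\alpha\sigma_k^2$ for infinitely many $t$.*

Both theorems rest on the estimates in the following lemma. For the rest of this section, constants may depend on $\alpha$.

**Lemma 7.** *Let $\alpha\in(0,1]$, $m\ge(1+\alpha)kd$ and $m\ge m_0(\alpha)$. Then Properties 1–3 hold with*
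$$\rho=\Big(1+\frac C{\sqrt k}\Big)\frac{kd}{m-kd},\qquad K=C\log^{1/4}(2k).$$

Theorem 5 follows by taking $\alpha=1$ and $C_0$ large, because $\log^9(2k)/k\le C/\sqrt k$.

*Proof of Lemma 7.* Put $n=kd_2$, $g_i=U^Tx_i$ and $z_i=\mathrm{vec}(y_ig_i^T)\in\mathbb R^n$. Then
$$b_i=\langle z_i,\mathrm{vec}(W^TU)\rangle+\xi_i,\qquad\xi_i=x_i^T(I-UU^T)Wy_i+\varsigma\gamma_i.$$
Condition on $\mathcal D=(g_i,y_i)_{i\le m}$. The $\xi_i$ are then independent centered Gaussians with variances $w_i=\|(I-UU^T)Wy_i\|^2+\varsigma^2$. With $B=\sum_iz_iz_i^T$, the vector $\mathrm{vec}(F)=B^{-1}\sum_i\xi_iz_i$ is centered Gaussian with covariance
$$\Gamma=B^{-1}\Big(\sum_iw_iz_iz_i^T\Big)B^{-1}.$$

If $v=0$ then $F=0$, so assume $v>0$. Note that $\omega^2$ is comparable to $v/m$. Each $w_i/v$ is a convex combination of $1$ and $\chi_1^2$ variables. It has mean one and bounded moments of each fixed order, and $\mathbb E(v/w_i)^{1/4}\le C$ by Jensen's inequality.

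Let $m'=m-\lfloor\alpha m/4\rfloor$, and let $\lambda_*$ be the minimum of $\lambda_{\min}(\sum_{i\in S}z_iz_i^T)$ over sets $S$ of size $m'$. Lemma 12 gives $\mathbb E(m/\lambda_*)^8\le C$. With $B_i=B-z_iz_i^T$, both $\|B^{-1}\|$ and $\|B_i^{-1}\|$ are at most $1/\lambda_*$.

*Proof of Property 1.* Replacing each $g_i$ by $O^Tg_i$ preserves the joint law of $(g_i,y_i,\xi_i)_i$ and changes $F$ to $FO$.

*Proof of Property 2.* For a fixed symmetric $Q$ we have $\mathbb Ez_i^TQz_i=\mathrm{Tr}\,Q$. The Gaussian Poincaré inequality gives
$$\mathrm{Var}(z_i^TQz_i)\le4\|Q\|^2\,\mathbb E\big(\|y_i\|^4\|g_i\|^2+\|g_i\|^4\|y_i\|^2\big)\le24\|Q\|^2n^2/k.$$
By interlacing, $|\mathrm{Tr}B_i^{-l}-\mathrm{Tr}B^{-l}|\le\lambda_*^{-l}$. Since $B_i$ is independent of $z_i$,
$$\big\|z_i^TB_i^{-l}z_i-\mathrm{Tr}B^{-l}\big\|_{L^2}\le\frac{Cn}{m^l\sqrt k},\qquad l=1,2. \tag{7}$$

Put $\tau=\mathrm{Tr}B^{-1}$ and $q_i=z_i^TB_i^{-1}z_i$. The Sherman–Morrison formula gives $B^{-1}z_i=B_i^{-1}z_i/(1+q_i)$. From $\sum_iz_i^TB^{-1}z_i=n$ we get $\sum_i(1+q_i)^{-1}=m-n$, that is,
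$$(m-n)\tau-n=\sum_i\frac{\tau-q_i}{1+q_i}.$$
By (7), $\mathbb E|\tau-n/(m-n)|\le Cn/(m\sqrt k)$.

Next let $t_i=\|B^{-1}z_i\|^2=z_i^TB_i^{-2}z_i/(1+q_i)^2$ and $\bar t=\mathrm{Tr}B^{-2}/(1+\tau)^2$. Then $\tau=\sum_it_i$ and $\mathrm{Tr}\,\Gamma=\sum_iw_it_i$, so
$$\frac{\mathrm{Tr}\,\Gamma}v-\tau=\bar t\sum_i\Big(\frac{w_i}v-1\Big)+\sum_i\Big(\frac{w_i}v-1\Big)(t_i-\bar t).$$
We have $\|\mathrm{Tr}B^{-2}\|_{L^4}\le Cn/m^2$. The first term therefore has $L^1$ norm at most $Cn/m^{3/2}$. For the second, use
$$|t_i-\bar t|\le|z_i^TB_i^{-2}z_i-\mathrm{Tr}B^{-2}|+2\,\mathrm{Tr}(B^{-2})\,|q_i-\tau|$$
together with (7) and Hölder's inequality. Altogether,
$$\mathbb E\left|\frac{\mathrm{Tr}\,\Gamma}v-\frac n{m-n}\right|\le\frac{Cn}{m\sqrt k}. \tag{8}$$
Since $\mathbb E\|F\|_F^2=\mathbb E\,\mathrm{Tr}\,\Gamma$ and $n\le kd$, the first half of Property 2 follows.

For the second half, write $\|F^Ta\|=\|P\,\mathrm{vec}(F)\|$ with $P$ an orthogonal projection of rank $k$. For fixed $u$ we have $\|\langle z_i,u\rangle\|_{L^8}\le C\|u\|$. Conditional Gaussianity and the independence of $B_i$ and $z_i$ give
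$$\big(\mathbb E\|F^Ta\|^4\big)^{1/2}\le\sqrt3\sum_i\|w_i\|_{L^4}\,\big\|\,\|PB_i^{-1}z_i\|^2\big\|_{L^4}\le\frac{Ckv}m. \tag{9}$$

*Proof of Property 3.* Let $w_*$ be the $m'$-th largest of the $w_i$. At least $\alpha m/4$ of the $w_i$ are at most $w_*$, so $\mathbb E(v/w_*)^{1/4}\le C$. Also $\sum_iw_iz_iz_i^T\succeq w_*\lambda_*I$. Thus every unit vector $a\in\mathbb R^n$ satisfies
$$a^T\Gamma a\ge w_*\lambda_*(a^TB^{-1}a)^2\ge\frac{w_*\lambda_*}{(a^TBa)^2}. \tag{10}$$
Let $B'=\sum_iz_i'z_i'^T$, where $z_i'=\mathrm{vec}(V_*^Ty_ig_i^T)\in\mathbb R^{k^2}$. By (10) we may take $\nu^2=w_*\lambda_*/\|B'\|^2$. Theorem 10 and $k^2\le m$ give
$$\mathbb E\|B'\|\le C\big(m+(k+\log m)^2\log2k\big)\le Cm\log2k.$$
Hölder's inequality with exponents $2,4,4$ now yields
$$\mathbb E(\omega/\nu)^{1/4}\le C\,\mathbb E\Big[(v/w_*)^{1/8}(m/\lambda_*)^{1/8}(\|B'\|/m)^{1/4}\Big]\le C\log^{1/4}(2k).\qquad∎$$

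*Proof of Theorem 6.* We keep the notation above, with $v=r=r(U)>0$ and $n=kd$. Put $P_\perp=I-V_*V_*^T$ and $X=\|P_\perp F\|_F^2/r$. We show that, near $W$, one step multiplies the residual by at least about $X$, and that $X$ typically exceeds one.

Let $P=VV^T$. Since $P\widehat V=\widehat V$ and $P_\perp W^T=0$,
$$P_\perp F=P_\perp P\widehat V=-P_\perp(I-P)W^TU+P_\perp PF.$$
Moreover $\|P_\perp P\|_F=\|(I-P)V_*\|_F\le\sqrt{r(V)}/\sigma_k$. Hence
$$rX\le r(V)\,(1+\|F\|_F/\sigma_k)^2. \tag{11}$$

Given $\mathcal D$, the variable $\|F\|_F^2$ has mean $\mathrm{Tr}\,\Gamma$ and variance $2\|\Gamma\|_F^2\le2\lambda_*^{-2}\sum_iw_i^2$. By (9), $\mathbb E\|V_*^TF\|_F^2\le Ck^2r/m$. With (8), these facts give
$$\mathbb E\Big|X-\frac n{m-n}\Big|\le C\Big(\frac1{\sqrt k}+\frac kd\Big),\qquad\text{while}\quad\frac n{m-n}\ge1+\alpha. \tag{12}$$

We also need a negative moment of $X$. Sum (10) over an orthonormal basis of the matrices $Z\in\mathbb R^{d\times k}$ with $V_*^TZ=0$. This space has dimension $k(d-k)\ge n/2$, so convexity of $x\mapsto x^{-2}$ gives
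$$\mathbb E[X\mid\mathcal D]\ge c\,\frac{w_*}r\,\frac{\lambda_*}m\Big(\frac{mn}{\mathrm{Tr}B}\Big)^2 .$$
Given $\mathcal D$, the ratio $X/\mathbb E[X\mid\mathcal D]$ is a convex combination of $\chi_1^2$ variables. Also $\mathbb E\,\mathrm{Tr}B=mn$. Jensen's and Hölder's inequalities, as above, give $\mathbb EX^{-1/8}\le C$.

By (11) and Cauchy–Schwarz,
$$\mathbb E\Big(\frac r{r(V)}\Big)^{1/16}\le\mathbb E\Big[X^{-1/16}\Big(1+\frac{\|F\|_F}{\sigma_k}\Big)\Big]\le\Big(1+\frac\alpha2\Big)^{-1/16}+C\,\mathbb P\Big(X<1+\frac\alpha2\Big)^{1/2}+\frac{C\sqrt r}{\sigma_k}.$$
By (12), if $c_\alpha$ is small enough, this is at most some $\kappa=\kappa(\alpha)<1$ whenever $r\le c_\alpha\sigma_k^2$. By (11), all $r_t$ are almost surely positive. Given the first $s$ steps, the probability that $r_s,\dots,r_t\le c_\alpha\sigma_k^2$ is therefore at most $\kappa^{t-s}(c_\alpha\sigma_k^2/r_s)^{1/16}$, which tends to zero. So $r_t>c_\alpha\sigma_k^2$ infinitely often. Finally, $\|W_{t+1}-W\|_F^2\ge r_t$ by (1). ∎

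## 4 Inductive Matrix Completion with Gaussian Features

Suppose $n_1$ users and $n_2$ movies have independent features $x_i\sim\mathcal N(0,S_x)$ and $y_j\sim\mathcal N(0,S_y)$. The covariances are positive definite and unknown. Ratings $x_i^TWy_j$ are observed at independent uniformly random positions. The mean squared error of an estimate $W'$ on a new user and a new movie is $\|W'-W\|_S^2$, where $\|Z\|_S=\|S_x^{1/2}ZS_y^{1/2}\|_F$.

We keep an observed rating only if neither its user nor its movie occurs in a rating already kept. The kept ratings are passed to Algorithm 1.

**Corollary 8.** *For $\epsilon,p\in(0,1/2)$ there are $m=O(kd)$ and $T=O\big(\log(2d)\log\frac{\log2d}{\epsilon p}\big)$ with the following property. If $\min(n_1,n_2)\ge4mT$ and $4mT$ ratings are observed, then from any start $\|W_T-W\|_S\le\epsilon\|W\|_S$ with probability at least $1-p-e^{-mT/2}$.*

*Proof.* Until $mT$ ratings have been kept, each new one is kept with conditional probability at least $1/2$. By Hoeffding's inequality, $mT$ are kept except with probability $e^{-mT/2}$. The selection does not depend on the features, so the kept feature pairs are independent Gaussians.

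When $\widehat V$ has full rank, the estimate $U\widehat V^T$ and the span of $V$ depend on $U$ only through its span. The map $Z\mapsto S_x^{1/2}ZS_y^{1/2}$ therefore turns the run into a run with standard Gaussian features and target $S_x^{1/2}WS_y^{1/2}$. Full rank holds almost surely unless the residual is zero, in which case all later estimates are exact in both runs. Apply Theorem 5, conclusion (i), and Markov's inequality. ∎

## 5 Exact Recovery from a Finite Sample

Algorithm 1 uses more measurements as $\epsilon$ decreases. We now remove this dependence by reusing one batch once the residual is small.

**Corollary 9.** *In the model of Section 3, let $\varsigma=0$ and $\sigma_k>0$. From any start, run $O(\log(2d)\log(2\beta d))$ steps with $m=O(kd)$. Then use one further batch, of size $\bar m=O(d(k+\log2d)\log2d)$, for all later steps. For suitable absolute constants, with probability at least $0.98$ the residual falls by a factor of at least $9/4$ at each later step, and $W_t\to W$.*

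*Proof.* By (5), the first phase ends with $r\le\sigma_k^2/2$ with probability $0.99$. For the last batch put $\mathcal Q(Z)=\bar m^{-1}\sum_i(x_i^TZy_i)^2$. We claim that with probability $0.99$:

- $\mathcal Q(Z)\ge0.9\|Z\|_F^2$ for all $Z$ of rank at most $2k$;
- $\mathcal Q(Z)\le1.1\|Z\|_F^2$ for all $Z$ with $Z=ZV_*V_*^T$ or $Z=U_*U_*^TZ$.

The first bound is a standard truncation argument. Let $\phi(s)=\min(s^2,225)$. For $\|Z\|_F=1$ we have $\mathbb E(x^TZy)^4\le9$, so $\mathbb E\phi(x^TZy)\ge0.96$. By symmetrization and contraction, the expected largest deviation of the empirical mean of $\phi$, over such $Z$ of rank at most $2k$, is at most
$$\frac{C\sqrt k}{\bar m}\,\mathbb E\Big\|\sum_ix_iy_i^T\Big\|\le C\sqrt{kd/\bar m}.$$
The second bound concerns two fixed linear spaces of dimension at most $kd$. Theorem 10 applies to each, with $\mathbb E\max_i\|z_i\|^2\le C(k+\log\bar m)(d+\log\bar m)$. Markov's inequality gives the claim.

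On this event, for every $U$, optimality of $\widehat V$ gives $\mathcal Q(U\widehat V^T-W)\le\mathcal Q((I-UU^T)W)$. By (1), $\|F\|_F^2\le\frac29r(U)$. Since $(I-VV^T)V_*\Sigma A=-(I-VV^T)F$, we have $\sigma_{\min}(A)^2\,r(V)\le\|F\|_F^2$. If $r(U)\le\sigma_k^2/2$, then (6) gives $r(V)\le\frac49r(U)$. Induction and (1) finish the proof. ∎

## Appendix A: Preliminaries

We use Rudelson's inequality in the following standard form, obtained from the main lemma of [19] by symmetrization.

**Theorem 10** ([19]). *Let $z_1,\dots,z_m\in\mathbb R^n$ be i.i.d. with $\mathbb Ez_iz_i^T=I$, and let $h=\log(2n)\,\mathbb E\max_i\|z_i\|^2$. Then $\mathbb E\|\sum_iz_iz_i^T-mI\|\le C(\sqrt{mh}+h)$.*

**Lemma 11.** *Let $Z,X\ge0$ be random variables and let $a\ge1$. Suppose $\mathbb EZ\le b$, $\|Z\|_{L^2}\le ab$ and $\mathbb EX^{1/32}\le a$. Then $\mathbb E[Z\log_+X]\le Cb\log(2a)$.*

*Proof.* For $t\ge0$ we have $\log_+X\le t+64(Xe^{-t})^{1/64}$. By Cauchy–Schwarz, the expectation is at most $tb+64a^{3/2}be^{-t/64}$. Take $t=96\log(2a)$. ∎

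**Lemma 12.** *In the setting of Lemma 7, $\mathbb E(m/\lambda_*)^8\le C(\alpha)$.*

*Proof.* Constants here depend on $\alpha$. We have $m'\ge(1+\alpha/2)n$. Fix $p$ with $1/(1+\alpha/2)<p<1$, and set $\tilde z_i=z_i\min(1,\sqrt n/\|z_i\|)$.

For a unit vector $a$, the variable $\langle z_i,a\rangle$ is a standard Gaussian times the square root of an independent convex combination of $\chi_1^2$ variables. By Jensen's inequality, its negative absolute moments of each order below one are bounded. The positive moments of $\|z_i\|/\sqrt n$ are bounded as well. Hölder's inequality gives $\mathbb E|\langle\tilde z_i,a\rangle|^{-p}\le C$.

Fix $S$ of size $m'$, and let $Q(a)=\sum_{i\in S}\langle\tilde z_i,a\rangle^2$. Let $0<u\le1/2$. If $\|a\|\ge1/2$ and $Q(a)\le4u^2m'$, the AM–GM inequality gives $\prod_{i\in S}|\langle\tilde z_i,a/\|a\|\rangle|^{-p}\ge(4u)^{-pm'}$. By Markov's inequality, this has probability at most $(Cu^p)^{m'}$. So the set
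$$\mathcal S=\{a:\ 1/2\le\|a\|\le3/2,\ Q(a)\le4u^2m'\}$$
has expected volume at most $(3/2)^n(Cu^p)^{m'}$ times that of the unit ball.

Suppose $\lambda_{\min}(\sum_{i\in S}z_iz_i^T)\le u^2m'$. Then $Q(a)\le u^2m'$ for some unit vector $a$. The mean of $Q$ on the ball of radius $u$ about $a$ is
$$Q(a)+\frac{u^2}{n+2}\sum_{i\in S}\|\tilde z_i\|^2\le2u^2m'.$$
Hence at least half of this ball lies in $\mathcal S$. This has probability at most $2(3/(2u))^n(Cu^p)^{m'}\le(Cu^c)^{m'}$, where $c=p-1/(1+\alpha/2)>0$.

A union bound over at most $2^m\le4^{m'}$ sets $S$ changes only $C$. Thus $\mathbb P(\lambda_*\le u^2m')\le u^{17}$ for $u\le u_0(\alpha)$ and $m\ge m_0(\alpha)$. Integrating this tail bound proves the lemma. ∎

## Appendix B: Completing the Proof of the General Theorem

We use the notation of Section 2 and assume Properties 1–3 with $v>0$ and $\rho\le1$.

**Lemma 13.** *Let $Q$ be a fixed orthogonal matrix, and let $h_i$ be the distance from row $i$ of $Q(M+N)$ to the span of the other rows. Then $\mathbb E(\omega/h_i)^{1/4}\le2K$. Moreover, if $X\ge0$ is a random variable with $\mathbb EX^2\le b\omega^2$ and $b\ge1$, then*
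$$\mathbb E\big(1+X\|(M+N)^{-1}\|\big)^{1/8}\le3bkK.$$

*Proof.* Condition on the $\sigma$-field in Property 3. Then $QN$ has the law of $N'+\nu G$, where $G$ is a standard Gaussian matrix independent of $N'$. Condition further on $N'$ and the other rows of $G$. Now $h_i=|x+\nu\gamma|$ with $x$ fixed and $\gamma$ standard Gaussian. The first claim follows from
$$\mathbb E|x+\nu\gamma|^{-1/4}\le\mathbb E|\nu\gamma|^{-1/4}\le2\nu^{-1/4}.$$
The columns of $(Q(M+N))^{-1}$ have norms $1/h_i$, so $\mathbb E(\omega\|(M+N)^{-1}\|)^{1/4}\le2kK$. By Cauchy–Schwarz, the expectation in the second claim is at most $1+b^{1/16}(2kK)^{1/2}$. ∎

**Lemma 14.** *Suppose $M$ has singular values $\mu_1\ge\dots\ge\mu_k>0$. Put $\ell=-\mathbb E\Delta_k$ and $\Lambda=CK^8\log(2k)$, with $C$ large. Then*
$$\text{(a)}\quad\ell\le\log(\Lambda\mu_k^2/\omega^2),\qquad\qquad\text{(b)}\quad\ell\le\Lambda\omega^2\sum_i\mu_i^{-2}.$$

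*Proof of Lemma 4.* We have $\widehat V=V_*(M+N)+(I-V_*V_*^T)F$. Therefore
$$\|(V_*^TV)^{-1}\|=\|\widehat V(M+N)^{-1}\|\le X:=1+\|F\|_F\|(M+N)^{-1}\|.$$
By (1) and Lemma 2, $\Psi(V)\le Z(1+2\log X)$ with $Z=r(U)+\|F\|_F^2$. Property 2 gives $\mathbb EZ\le2v$ and, summing over the rows of $F$, $\|Z\|_{L^2}\le2Kv$. Lemma 13 with $b=kd$ gives $\mathbb EX^{1/8}\le3k^2dK$. Lemma 11 now yields $\mathbb E\Psi(V)\le Cv\log(2dK)$, which is the first claim.

For the second claim, put $s=\rho v/k=d\omega^2$ and $\theta=\sigma_k^2/(15\Lambda^2)$. It suffices to prove
$$\sigma_k^2\ell-\mathbb EJ\le45\Lambda^3s. \tag{13}$$

*Case $\theta<s$.* If $\mu_k^2\ge\Lambda k\omega^2$, then $\ell\le1$ by Lemma 14(b). Otherwise $\ell\le\log(\Lambda^2k)$ by Lemma 14(a). In both cases $\ell\le3\Lambda$. Since $\sigma_k^2<15\Lambda^2s$ and $J\ge0$, (13) follows.

*Case $\theta\ge s$.* Let $q$ be the number of indices with $\mu_i^2\le\theta$. If $q=0$ or $\mu_k^2\ge\Lambda\omega^2$, Lemma 14(b) gives $\ell\le q+\Lambda k\omega^2/\theta$. Otherwise $q\ge1$, and Lemma 14(a) gives $\ell\le2\log\Lambda$. Since $k\omega^2\le s$, in all cases
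$$\sigma_k^2\ell\le\sigma_k^2\,q(1+2\log\Lambda)+15\Lambda^3s. \tag{14}$$

This proves (13) if $q=0$, so let $q\ge1$. By Property 1, $\mathbb EF=0$ and $\mathbb EF^TF$ is a multiple of the identity. Hence $\mathbb E\widehat V^T\widehat V\preceq M^TM+sI$. Restrict $\widehat V^T\widehat V$ to the last $q$ right singular vectors of $M$. Ky Fan's minimum principle gives $\mathbb E\sum_{i>k-q}\lambda_i\le q(\theta+s)$. Also
$$\sigma_i^2\psi(\lambda_i/\sigma_i^2)\ge\sigma_k^2\psi(\lambda_i/\sigma_i^2)\ge\sigma_k^2\big(\log(\sigma_k^2/\lambda_i)-1\big).$$
Sum over $i>k-q$ and apply Jensen's inequality:
$$\mathbb EJ\ge\sigma_k^2\,q\Big(\log\frac{\sigma_k^2}{2\theta}-1\Big)\ge\sigma_k^2\,q(1+2\log\Lambda).$$
The last step uses $\log7.5>2$. With (14), this proves (13). ∎

*Proof of Lemma 14.* (a) Choose an orthogonal $Q$ so that $QM$ has orthogonal rows of norms $\mu_1,\dots,\mu_k$. Then
$$|\det(M+N)|=h_k\,\mathrm{vol}\big((QM+QN)_{k-1}\big),$$
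where an empty matrix has volume one. By Property 1 and Lemma 3(a), the expected logarithm of this volume is at least $\sum_{i<k}\log\mu_i$. By Lemma 13 and Jensen's inequality, $\mathbb E\log(\omega/h_k)\le4\log(2K)$. Hence $\ell\le\log(\mu_k^2/\omega^2)+8\log(2K)$.

(b) Put $Y=M^{-1}N$ and $D=\det(I+Y)$, so that $\ell=-2\,\mathbb E\log|D|$. Let $\varrho^2=\|Y\|_F^2/k$ and $u=K\omega^2\sum_i\mu_i^{-2}$. Property 2 and the triangle inequality give $\|\varrho^2\|_{L^2}\le u$.

We first compute two moments of $D$. Condition on the singular values $s_1,\dots,s_k$ of $Y$. By Property 1, $D$ then has the law of
$$\det(I+\mathrm{diag}(s_i)\,O)=\sum_{S\subseteq[k]}\det(O_{S,S})\prod_{i\in S}s_i,$$
with $O$ Haar. Distinct principal minors of $O$ are orthogonal in $L^2$, as one sees by changing the sign of a row in the symmetric difference of the two index sets. The Cauchy–Binet formula and exchangeability of columns give $\mathbb E\det(O_{S,S})^2=1/\binom k{|S|}$. Thus $D$ has conditional mean $1$. By Maclaurin's inequality, its conditional variance is at most $\sum_{l\ge1}\varrho^{2l}$, which is at most $2\varrho^2$ when $\varrho^2\le1/2$.

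For every real $D$,
$$-\log|D|\le-(D-1)+2(D-1)^2+1_{\{|D-1|>1/2\}}\log_+(1/|D|).$$
Apply this on $\{\varrho^2\le1/2\}$, and let $\mathcal B=\{\varrho^2>1/2\}\cup\{|D-1|>1/2\}$. We obtain
$$\ell/2\le4u+\mathbb E\big[1_{\mathcal B}\log_+(1/|D|)\big]. \tag{15}$$
Markov's and Chebyshev's inequalities give $\mathbb P(\mathcal B)\le10u$. Moreover $|D-1|\le\prod_i(1+s_i)-1\le e^{k\varrho}-1$, so $k\varrho>0.4$ on $\mathcal B$. Since $\mathbb E\varrho^4\le u^2$, this gives $\mathbb P(\mathcal B)^{1/2}\le7k^2u$.

It remains to bound a negative moment of $D$. From $(I+Y)^{-1}=I-(M+N)^{-1}N$ we get
$$\|(I+Y)^{-1}\|\le X':=1+\|N\|_F\|(M+N)^{-1}\|.$$
So each row of $I+Y$ is at distance at least $1/X'$ from the span of the others. With $j=\max(k-2,0)$, it follows that $|D|\ge\mathrm{vol}((I+Y)_j)/X'^2$. Property 1 and Lemma 3(b) give $\mathbb E\,\mathrm{vol}((I+Y)_j)^{-1/16}\le1$. Lemma 13 with $b=Kk^2$ gives $\mathbb EX'^{1/8}\le3k^3K^2$. By Cauchy–Schwarz, $\mathbb E|D|^{-1/32}\le2k^2K$.

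Finally, apply Lemma 11 with $Z=1_{\mathcal B}$, $X=1/|D|$, $b=10u$ and $a=2k^2K$. By (15), $\ell\le Cu\log(2kK)$, which proves (b). ∎
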